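# THE WIDTH NEEDED TO TRAIN LIPSCHITZ MESSAGE-PASSING GNNS WITH EDGE FEATURES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much overparameterization is needed to train Lipschitz message-passing graph neural networks efficiently. Suppose that $k$ labeled graphs are fitted exactly by a network of fixed depth and *width one* with 1-Lipschitz components. At the same depth and Lipschitz constant, a polynomial-time algorithm needs width $\Omega(\varepsilon^{-2}\ln k)$ to fit every label within $\varepsilon$, and this width suffices. More generally, the least Lipschitz constant attainable in polynomial time at width $m$ is
$$\exp\Theta\Big(\tfrac{\ln k}{m}+\sqrt{\tfrac{\ln k}{m}}\Big)$$
for all $m\le\exp((\ln k)^{1-\gamma})$ and fixed $\gamma>0$. Below logarithmic width, an algorithm with a bounded Lipschitz constant cannot even reach training loss $0.48$, although a constant predictor reaches $1/2$. If the algorithm may use a larger depth $L'$ and Lipschitz constant $K$ on graphs of order $n$, the threshold is $mL'\ln(nK)=\Theta(\ln k)$. The lower bounds hold for arbitrary Lipschitz components and assume only that NP has no randomized quasi-polynomial algorithms. They rest on a bound for leverage scores derived from parallel repetition.

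## 1 INTRODUCTION

Molecules, payment systems and scene graphs carry much of their information on their edges. Message-passing graph neural networks (GNNs) process such data by applying shared functions along the edges and summing the results (Gilmer et al., 2017), possibly with a global readout in every layer (Barceló et al., 2020).

Anonymous (2026) proves generalization bounds for these networks on directed graphs with edge features. The hypothesis class is specified by a depth and by a Lipschitz constant for the components. The bounds apply to every learning algorithm whose output lies in the class. To turn them into a small test loss, one still needs an algorithm that finds a member of the class with small training loss.

We ask how large the class must be for such an algorithm to run in polynomial time. We consider the most favorable case, in which a network of width one with 1-Lipschitz components fits all $k$ labels. Any additional width is then needed for computational reasons alone. For fixed depth and under a standard complexity assumption, we obtain the following answers.

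- At width $m$, the optimal Lipschitz constant is $e^{\Theta(\Delta)}$, where $\Delta=\ln k/m+\sqrt{\ln k/m}$ (Theorems 1 and 10).
- With Lipschitz constant one, the optimal width for uniform error $\varepsilon$ is $\Theta(\varepsilon^{-2}\ln k)$ (Corollary 11).
- With additional layers, width, depth and Lipschitz constant can be traded against each other. The threshold is $mL'\ln(nK)=\Theta(\ln k)$ (Theorem 13).

The factor $e^{\Theta(\Delta)}$ is the worst-case distortion of a random projection of $k$ points to dimension $m$. So training a very wide network and projecting it at random is optimal up to the constant in the exponent, even when a one-dimensional solution exists. Our main contribution is the lower bounds. The upper bound combines known tools and shows that they are tight.

**Related Work** Generalization bounds for Lipschitz GNNs were also obtained by Levie (2023), Rauchwerger et al. (2024) and Vasileiou et al. (2024), who do not treat the cost of training. Cohen et al. (2025) give a convex kernel relaxation of GNN training. Hardness of training goes back to Blum & Rivest (1992), and Livni et al. (2014) discuss how larger networks can make training easier. The law of robustness of Bubeck & Sellke (2021) also trades size against the Lipschitz constant. There a small smooth interpolant does not exist, whereas here it exists and cannot be found.

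The closest lower bounds are the following. Khot & Saket (2011) show that an intersection of two halfspaces is hard to learn weakly by any function of a constant number of halfspaces. Matoušek & Sidiropoulos (2010) prove hardness of distortion $k^{\Omega(1/m)}$ for embeddings into a fixed dimension $m$, with a planted solution of the same dimension. Larsen & Nelson (2017) show that the Johnson–Lindenstrauss dimension is necessary, using point sets that have no better embedding. Song et al. (2021) rule out learning a periodic neuron by any hypothesis class, under a lattice assumption. Our bounds allow a growing width and a one-dimensional planted solution, and they remain tight as the Lipschitz constant approaches one.

We borrow Fourier decoding from Håstad (2001), the idea of mixing variable questions into a Hadamard encoding from Khot & Ponnuswami (2006), and moment matching from Feldman et al. (2012). The upper bound uses Gram matrices for interpolation constraints (Ryu et al., 2020), Kirszbraun extension as a predictor (Zaichyk et al., 2019), and rank reduction by random projection (Johnson & Lindenstrauss, 1984; So et al., 2008).

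## 2 PRELIMINARIES

**Notation** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[0,1]$. The depth $L$ is fixed. The positive constants $c,C$ depend at most on $L$ and may change between occurrences. For $k\ge2$ let
$$\Delta=\Delta(m,k):=\frac{\ln k}{m}+\sqrt{\frac{\ln k}{m}}.$$
A matrix is *column-bounded* if its columns have norm at most one. If $P$ is the orthogonal projection onto a subspace $W\subseteq\mathbb R^N$, the *leverage* of coordinate $i$ in $W$ is $P_{ii}=\|Pe_i\|^2$. It is the least $\lambda\ge0$ such that $w_i^2\le\lambda\|w\|^2$ for all $w\in W$. The leverages sum to $\dim W$.

**Domain of graphs** As in Anonymous (2026), $\mathcal G_n$ consists of the directed graphs on $[n]$, loops allowed, with node features $h_v\in[-M,M]^d$ and edge features $e_{i,v}\in[-M,M]^{d'}$. A missing edge has feature $\mathbf 0$. Our lower bounds use $d=d'=M=1$.

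**Graph neural networks** With $h_v=h_v^{(l-1)}$, layer $l\in[L]$ computes
$$h_v^{(l)}=\rho^{(l)}\Big(h_v,\ \sum_{i\in[n]}\phi^{(l)}(h_v,e_{i,v},h_i),\ \sum_{j\in[n]}\alpha^{(l)}\Big(h_j,\sum_{i\in[n]}\psi^{(l)}(h_j,e_{i,j},h_i)\Big)\Big).\tag{1}$$
The output is $f(g)=\tau\big(\frac1n\sum_v h_v^{(L)}\big)\in\mathbb R$. For $K\ge1$, the class $\mathcal H_{L,K}$ contains the networks whose components are all $K$-Lipschitz and whose message functions $\phi^{(l)},\psi^{(l)}$ vanish when the edge feature is $\mathbf 0$. In the subclass $\mathcal H^m_{L,K}$ of *width* $m$, every component has at most $m$ outputs. The internal size of a component is unrestricted.

**Supervised learning** A sample consists of $k$ pairs $(g_i,y_i)\in\mathcal G_n\times[0,1]$. For the loss $\min\{|f(g)-y|,1\}$, we write $\ell_{\rm emp}(f)$ for the sample mean and $\ell_{\exp}(f)$ for the expectation. We also set $\operatorname{err}(f)=\max_i|f(g_i)-y_i|$. A sample or distribution is *realizable* in a class if some member fits it exactly.

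An *efficient learning algorithm for* $\mathcal H$ is a randomized polynomial-time algorithm that returns a member of $\mathcal H$ on every input. Any representation is allowed that can be evaluated to a given precision in polynomial time. The algorithm *achieves* a guarantee if it meets it with probability at least $3/4$. Parameters such as $m=m(k)$ are assumed to be computable in time polynomial in $k$. Our complexity assumption, with $s$ denoting input length, is
$$\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(\exp((\ln s)^{O(1)})\big).\tag{H}$$

## 3 WIDTH BOUNDS FOR EFFICIENT TRAINING

We begin with the upper bound. We then encode linear forms as graphs, bound the leverage of the forms that a network can compute, and derive lower bounds for narrow, wide and deeper networks. The proofs are in Appendix C.

### 3.1 Training by Dimension Reduction

**Theorem 1.** *For $m\ge1$ and $\varepsilon>0$, there is an efficient learning algorithm for $\mathcal H^m_{L,K}$ with $K=e^{C\Delta}$ that achieves $\operatorname{err}\le\varepsilon$ on every sample with $2\le n\le k$ that is realizable in $\mathcal H_{L,1}$. Its running time is also polynomial in $m$ and $\ln(1/\varepsilon)$.*

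### 3.2 Encoding Linear Forms

**Definition 2.** Let $r,B,\Lambda\in\mathbb N$, $n=2rB\Lambda$ and $\delta=1/(\Lambda n^L)$. For $a\in[-B,B]^r$ put $\bar a=\lfloor\Lambda a\rfloor/\Lambda$. Form a list of length $n$ that contains, for each $j\in[r]$,

- $\Lambda(B+\bar a_j)$ copies of $2j\delta$, and
- $\Lambda(B-\bar a_j)$ copies of $(2j-1)\delta$.

The graph $g_a\in\mathcal G_n$ has zero node features, and $e_{i,v}$ is the list entry with index $i-v$ modulo $n$.

On these graphs, a network of width $m$ is essentially a function of $m$ linear forms in $a$.

**Lemma 3.**

*(i) For $x\in\{\pm1\}^r$ and 1-Lipschitz $F:\mathbb R\to\mathbb R$, some $f\in\mathcal H^1_{L,1}$ satisfies $f(g_a)=F(\langle\bar a,x\rangle)$ for all $a$.*

*(ii) Let $f\in\mathcal H^m_{L,K}$ and $A=K^{2L+2}e^{L/n}$. There are a column-bounded $X\in\mathbb R^{m\times r}$ and an $A$-Lipschitz $F:\mathbb R^m\to\mathbb R$ such that $|f(g_a)-F(Xa)|\le5^LAr/\Lambda$ for all $a$.*

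### 3.3 The Leverage Bound

A *formula* is a conjunction of $s$ clauses, each on three distinct variables. It is *far* if no assignment satisfies more than $9/10$ of its clauses. Distinguishing satisfiable formulas from far ones is NP-hard (Appendix B). We always assume that $s$ is sufficiently large.

**Definition 4.** Fix a formula and $t\in\mathbb N$. Index the coordinates of $\mathbb R^r$ by the tuples $S=(S_1,\dots,S_t)$ in which each $S_i$ is a subset of the variables of some clause. Thus $8^t\le r\le(8s)^t$.

For a tuple of clauses $u=(u_1,\dots,u_t)$, write $S\preceq u$ if $S_i\subseteq\operatorname{var}(u_i)$ for all $i$. Let $\Sigma_u=\prod_i\{\pm1\}^{\operatorname{var}(u_i)}$, and let $\operatorname{Sat}(u)$ contain those $\sigma\in\Sigma_u$ for which each $\sigma_i$ satisfies $u_i$. For $x\in\mathbb R^r$ define
$$\chi_S(\sigma)=\prod_{i\in[t]}\prod_{v\in S_i}\sigma_i(v),\qquad \hat x_u(\sigma)=\mathbb E_{S\preceq u}\,x_S\chi_S(\sigma).$$
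For a matrix $X$ with row space $W\subseteq\mathbb R^r$, let $\lambda_u(X)$ be the largest leverage of a coordinate $\sigma\in\operatorname{Sat}(u)$ in the subspace $\{\hat x_u:x\in W\}$.

Parseval's identity gives $\|\hat x_u\|^2=\mathbb E_{S\preceq u}x_S^2$. For $\xi\in\mathbb R^{\Sigma_u}$, define $a(u,\xi)\in\mathbb R^r$ by
$$\langle a(u,\xi),x\rangle=\langle\xi,\hat x_u\rangle\qquad\text{for all }x.$$
Its entries are bounded by $\max_\sigma|\xi_\sigma|$. If $\sigma^*$ satisfies the formula and $x^*_S=\chi_S(\sigma^*)$, then $\hat x^*_u$ is the indicator of $\sigma^*|_u\in\operatorname{Sat}(u)$. Hence
$$\langle a(u,\xi),x^*\rangle=\xi_{\sigma^*|_u}.\tag{2}$$

So a single linear form isolates a satisfying coordinate for every $u$. For a far formula, no low-dimensional space of forms comes close to this, even if the form and its scale are chosen separately for each $u$.

**Lemma 5.** *There is an absolute constant $\omega<1$ such that, for every far formula, every $X\in\mathbb R^{m\times r}$ and uniformly random $u$,*
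$$\mathbb E_u\,\lambda_u(X)\le m\,\omega^t.$$

### 3.4 Lower Bounds for Narrow GNNs

Let $D_1$ be uniform on $\{\pm2\}$. Let $D_0$ give mass $3/4$ to $0$ and $1/8$ to each of $\pm4$. Both have mean $0$ and variance $4$. Let $p$ be the probability density proportional to $(1-16z^2)^6$ on $[-1/4,1/4]$.

For $R\in\mathbb N$, define a distribution $\mu_R$ of pairs $(a,y)$. Draw $y\in\{0,1\}$ and $u$ uniformly. Independently over $\sigma\in\Sigma_u$, draw $\eta_\sigma\sim p$, and draw $\zeta_\sigma\sim D_y$ if $\sigma\in\operatorname{Sat}(u)$. Set $\zeta_\sigma=0$ for the other $\sigma$. Put $a=a(u,\zeta+\eta/R)$.

**Lemma 6.** *For a far formula and any $X\in\mathbb R^{m\times r}$, the laws of $Xa$ given $y=0$ and given $y=1$ under $\mu_R$ have total variation distance at most $CR^3m^{3/2}\omega^{t/2}$.*

Call $(m,k)$ *admissible* if $k\ge s^{C_*\ln(2m)}$, where $C_*$ is a sufficiently large absolute constant.

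**Proposition 7.** *Given a formula and admissible $(m,k)$, one can sample in time polynomial in $k$ from a distribution on $\mathcal G_n\times\{0,1\}$, with $n\le k$, that has the following properties.*

*(i) If the formula is satisfiable, the distribution is realizable in $\mathcal H^1_{L,1}$.*

*(ii) If the formula is far and $K\le k^c$, every $f\in\mathcal H^m_{L,K}$ has $\ell_{\exp}(f)\ge0.49$.*

*(iii) If the formula is far and $m\ln(2K)\le c\ln k$, then with probability at least $0.9$ over a sample of size $k$, every $f\in\mathcal H^m_{L,K}$ has $\ell_{\rm emp}(f)\ge0.49$.*

### 3.5 Lower Bounds for Wide GNNs

Above logarithmic width we use a different construction. By (2), the planted form has absolute value exactly one when the satisfying coordinates of $\xi$ are signs. A network that spreads its weight over many coordinates instead computes a vector whose length fluctuates.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $6\le J\le m$, and let $v_1,\dots,v_N\in\mathbb R^m$ satisfy $\sum_i\|v_i\|^2\le1$ and $\max_i\|v_i\|^2\le c_0m^{-4}$. For independent uniform signs $\xi_i$,*
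$$\Pr\Big[\Big\|\sum_i\xi_iv_i\Big\|\le1-\tfrac1{12}\sqrt{J/m}\Big]\ge\frac{e^{-J}}{32}.$$

**Proposition 9.** *Let $(m,k)$ be admissible, $m\ge6$, and $\Delta_1=\min\{1,\sqrt{\ln k/m}\}$. Given a formula, one can draw in time polynomial in $k$ a sample of size $k$, with $n\le k$ and binary labels, that has the following properties.*

*(i) If the formula is satisfiable, the sample is realizable in $\mathcal H^1_{L,1}$.*

*(ii) If the formula is far and $K\le e^{c\Delta_1}$, then with probability at least $0.9$, every $f\in\mathcal H^m_{L,K}$ has $\operatorname{err}(f)\ge\Delta_1/50$.*

Together, the two propositions match Theorem 1.

**Theorem 10.** *Assume (H). Let $\gamma\in(0,1)$, $m=m(k)\le\exp((\ln k)^{1-\gamma})$ and $K=e^{c\Delta}$. No efficient learning algorithm for $\mathcal H^m_{L,K}$ achieves*
$$\operatorname{err}\le\min\{1,\Delta\}/200$$
*on all samples with $n\le k$ and binary labels that are realizable in $\mathcal H^1_{L,1}$. If $m\le c\ln k$, none achieves $\ell_{\rm emp}\le0.48$ on all these samples.*

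*For bounded $m$, (H) can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $m\le(\ln k)^{O(1)}$, it can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(s^{O(\ln\ln s)})$.*

**Corollary 11.** *Assume (H), and let $\exp(-(\ln k)^{1-\gamma})\le\varepsilon(k)\le1/200$. An efficient learning algorithm for $\mathcal H^m_{L,1}$ that achieves $\operatorname{err}\le\varepsilon$ on these samples exists if $m=\lceil C\varepsilon^{-2}\ln k\rceil$. None exists if $m\le(200\varepsilon)^{-2}\ln k$.*

Logarithmic width makes it possible to fit the sample. A small test loss remains out of reach at much larger widths.

**Corollary 12.** *Assume (H), and let $m\le\exp((\ln n)^{1-\gamma})$ and $K\le n^c$. No efficient learning algorithm for $\mathcal H^m_{L,K}$ that uses polynomially many examples in $n$ achieves $\ell_{\exp}\le0.48$ on all distributions that are realizable in $\mathcal H^1_{L,1}$.*

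### 3.6 Deeper GNNs

Each additional global readout can multiply a signal by $n$, so extra depth can replace a larger Lipschitz constant. It also lets the network read the edges repeatedly and adaptively. Taking both effects into account gives a single threshold.

**Theorem 13.**

*(i) Let $L'>L$, $2\le n\le k$ and $mL'\ln(nK)\ge C\ln k$. There is an efficient learning algorithm for $\mathcal H^m_{L',K}$ that achieves $\operatorname{err}\le\varepsilon$ on all samples realizable in $\mathcal H_{L,1}$. Its running time is also polynomial in $m$, $L'$, $\ln K$ and $\ln(1/\varepsilon)$.*

*(ii) Assume (H), and let $\gamma\in(0,1)$. Let $\mathcal U$ be the union of all classes $\mathcal H^m_{L',K}$ with $mL'\ln(nK)\le c\ln k$. No efficient learning algorithm for $\mathcal U$ achieves $\ell_{\rm emp}\le0.48$ on all sufficiently large samples with $n\le\exp((\ln k)^\gamma)$ that are realizable in $\mathcal H^1_{L,1}$.*

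## 4 CONCLUSION

For Lipschitz message-passing networks, the width needed to find a solution can far exceed the width needed to represent one. At fixed depth, we determined the optimal trade-off between width and Lipschitz constant up to the constant in the exponent. We also located the threshold for deeper networks. A generalization bound intended for efficiently trained networks must therefore, in the worst case, be applied to a class of at least this size.

The hard instances are dense and artificial, and the results do not describe training on typical data. Open questions include the exact constant in the exponent, its dependence on $L$, and whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices for growing widths.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves the auxiliary lemmas, Appendix B states the two complexity-theoretic results that we use, and Appendix C proves the statements of Section 3.

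## A FUNDAMENTALS OF LIPSCHITZ NETWORKS

List the $Q=4L+1$ components in the order of evaluation. A *call* is one evaluation of a component in (1) or in the final readout. Its input consists of at most three blocks. Each block is either a raw feature or a linear combination of outputs of one earlier component. The coefficients do not depend on the network, and their absolute values sum to at most $n$. The next lemma holds at every depth.

**Lemma 14.** *Let $f\in\mathcal H^m_{L,K}$.*

*(i) We may assume that all components other than $\tau$ vanish at the origin. If all raw features have norm at most $M'$, then all inputs and hidden outputs have norm at most $(3nK)^QM'$.*

*(ii) Assign a value $v_i$ to every call $i$, and form the inputs $x_i$ from these values. If the component of each call maps $x_i$ to within $\delta$ of $v_i$, then $f$ is within $(4nK)^Q\delta$ of the value assigned to the final call.*

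*(iii) $f/K^Q\in\mathcal H^m_{L,1}$.*

*Proof.* (i) The message functions already vanish at the origin. In order of evaluation, subtract from each $\alpha^{(l)}$ and $\rho^{(l)}$ its value at the origin. This translates later input blocks by constants, which the later components can undo without affecting the zero-edge condition. Norms then grow by a factor of at most $3nK$ per component.

(ii) The largest error up to component $j$ satisfies $\epsilon_j\le\delta+3nK\epsilon_{j-1}$, with $\epsilon_0=0$.

(iii) Divide the output of component $j$ by $K^j$, and let the later components undo this on their input blocks. Component $j$ then has Lipschitz constant at most $K^{-j}\cdot K\cdot K^{j-1}=1$. □

The next lemma adapts the extension formula of Azagra et al. (2021), in the proximal form of Murari et al. (2026), to inexact data and to the zero-edge condition.

**Lemma 15.** *Let finitely many pairs $(x_i,v_i)$ and $\delta\ge0$ be given. They define a 1-Lipschitz map $F$, evaluable in polynomial time, such that $\|F(x_i)-v_i\|\le\delta$ for all $i$, provided that*
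$$\|v_i-v_j\|^2\le\|x_i-x_j\|^2+\delta^2\qquad\text{for all }i,j.$$
*If moreover $x_i=(h_i,e_i)$ and $\|v_i\|^2\le\|e_i\|^2+\delta^2$ for all $i$, we can also ensure that $F(h,\mathbf 0)=\mathbf 0$ for all $h$.*

*Proof.* We prove the second version. For the first, omit the quadratic term below. For $x=(h,e)$ put
$$b_i(x,v)=\tfrac12\langle x_i,x\rangle-\tfrac12\langle v_i,v\rangle-\tfrac18\big(\|x_i\|^2-\|v_i\|^2+\delta^2\big),$$
$$\Omega(x,v)=\max\big\{\tfrac12\|h\|^2,\ \max_ib_i(x,v)\big\}.$$
Let $\operatorname{prox}(z)$ minimize $\Omega+\frac12\|\cdot-z\|^2$, and let $F(x)$ be twice the $v$-part of $\operatorname{prox}(x,\mathbf 0)$. This is an explicit strongly convex program. Since $\Omega$ is convex, $2\operatorname{prox}-\operatorname{id}$ is nonexpansive, so $F$ is 1-Lipschitz.

The point $z_j=(x_j/2,v_j/2)$ minimizes $b_j+\frac12\|\cdot-(x_j,\mathbf 0)\|^2$, and
$$8b_i(z_j)=\|x_j\|^2-\|v_j\|^2-\|x_i-x_j\|^2+\|v_i-v_j\|^2-\delta^2.$$
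The hypotheses therefore give $\Omega(z_j)\le b_j(z_j)+\delta^2/4$. As $\Omega\ge b_j$, strong convexity of the two objectives yields $\|\operatorname{prox}(x_j,\mathbf 0)-z_j\|^2\le\delta^2/4$.

For $x=(h,\mathbf 0)$, the quadratic term attains the maximum in $\Omega$ at $(x/2,\mathbf 0)$. Its gradient there is $(x/2,\mathbf 0)$. Hence $\operatorname{prox}(x,\mathbf 0)=(x/2,\mathbf 0)$ and $F(x)=\mathbf 0$. □

**Lemma 16.** *Let $\Pi$ have $m$ rows and independent $N(0,1/m)$ entries. For any $N\ge2$ vectors, with probability at least $0.9$, $\Pi$ changes each of their norms by a factor between $e^{-C\Delta(m,N)}$ and $e^{C\Delta(m,N)}$.*

*Proof.* The Chernoff bound for the chi-squared distribution gives, for $z>0$,
$$\Pr\big[|\ln(\chi^2_m/m)|\ge z\big]\le2e^{-m(e^{-z}-1+z)/2}\le2e^{-m\min\{z,z^2\}/6}.$$
Take $z=2C\Delta(m,N)$ and apply a union bound. □

## B HARDNESS VIA PARALLEL REPETITION

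In the *clause–variable game* of a formula, a uniform clause is sent to one prover and a uniform variable of that clause to the other. The first answers with a satisfying assignment of the clause, the second with a value for the variable. They win if the answers agree. For a far formula they win with probability at most $29/30$. In the $j$-fold repetition they receive $j$ independent pairs of questions at once and must win all of them. Randomization does not increase the optimal winning probability.

**Proposition 17.**

*(i) (Håstad, 2001) It is NP-hard to distinguish satisfiable formulas from far formulas.*

*(ii) (Raz, 1998) There is an absolute constant $\omega_0<1$ such that, for every far formula and every $j\ge0$, the $j$-fold repetition is won with probability at most $\omega_0^j$.*

## C PROOFS

### Proof of Theorem 1

There are at most $Qkn^2$ calls on the sample. Assign to each call of $\tau$ its label, and to every other call $i$ an unknown vector $v_i$. Form the inputs $x_i$ from these values, and impose
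$$\|v_i-v_j\|^2\le\|x_i-x_j\|^2\quad\text{for calls of the same component},$$
$$\|v_i\|^2\le\|e_i\|^2\quad\text{for message calls with edge feature }e_i.$$
These constraints are affine in the Gram matrix of the unknown vectors. A realizing network gives a solution, after its hidden vectors are padded to a common dimension. By Lemma 14(i), we may bound the trace of this solution by a number of polynomial bit length.

Minimize the largest violation over the positive semidefinite matrices with this trace bound, using the ellipsoid method (Grötschel et al., 1988). An approximate factorization gives vectors that violate each constraint by at most $\delta^2$. The time is polynomial in the input length and $\ln(1/\delta)$.

Apply Lemma 16 to these vectors, their differences, and the differences of corresponding input blocks that are not raw features. There are at most $k^C$ such vectors $w$. After rescaling $\Pi$, all satisfy $\|w\|\le\|\Pi w\|\le K\|w\|$ with $K=e^{C\Delta}$. Replace each unknown vector by its image and keep the labels. The new values and inputs satisfy
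$$\|v_i'-v_j'\|^2\le K^2(\|x_i'-x_j'\|^2+\delta^2),\qquad\|v_i'\|^2\le K^2(\|e_i\|^2+\delta^2)$$
for the same calls as before. If any of these inequalities fails, return the zero network.

Otherwise, apply Lemma 15 to the pairs $(x_i',v_i'/K)$ of each component and multiply the resulting map by $K$. This gives a member of $\mathcal H^m_{L,K}$. By Lemma 14(ii), its error is at most $(4nK)^QK\delta$. Choose $\delta$ so that this is at most $\varepsilon$. □

### Proof of Lemma 3

Every node of $g_a$ receives each list entry once, so all nodes have the same state in each layer. For any function $\psi$ of the edge feature,
$$\sum_i\psi(e_{i,v})=b+\Lambda\sum_{j\in[r]}\bar a_j\big(\psi(2j\delta)-\psi((2j-1)\delta)\big),\tag{3}$$
where $b$ does not depend on $a$.

(i) Let $\psi^{(1)}$ depend only on the edge feature and vanish at zero. Give it slope $x_j$ on $[(2j-1)\delta,2j\delta]$ and slope zero elsewhere. Then (3) equals $b+n^{-L}\langle\bar a,x\rangle$.

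Set all other message functions to zero. Let $\alpha^{(1)}(h,v)=v-b$ and $\alpha^{(l)}(h,v)=h$ for $l\ge2$, and let each $\rho^{(l)}$ return its third argument. Each layer contributes a factor $n$, so $h^{(L)}=\langle\bar a,x\rangle$. Take $\tau=F$.

(ii) Obtain $f^\circ$ from $f$ by setting all message functions except $\psi^{(1)}$ to zero. By (3), the remaining message sum is $b+Kn^{-L}X\bar a$ for a column-bounded $X$. Hence $f^\circ(g_a)=F(X\bar a)$, where $F$ has Lipschitz constant at most
$$Kn^{-L}\cdot nK^2\cdot\big(K(1+nK)\big)^{L-1}\cdot K\le A.$$

By the zero-edge condition, every message has norm at most $2rK\delta$. Put $w=2rnK^2\delta$, and let $\epsilon_l$ be the distance between the states of $f$ and $f^\circ$ after layer $l$. Then
$$\epsilon_1\le w,\qquad\epsilon_l\le2nK^2(\epsilon_{l-1}+w)\quad(l\ge2).$$
Thus $\epsilon_L\le(4nK^2)^{L-1}w$, and $|f(g_a)-f^\circ(g_a)|\le K\epsilon_L\le4^LAr/\Lambda$. Finally, $\|X(a-\bar a)\|\le r/\Lambda$. □

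### Proof of Lemma 5

For a clause, let $\nu_0$ be the law of the following subset: choose a uniform variable $v$ of the clause, then take $\emptyset$ or $\{v\}$ with equal probability. Since $\nu_0/4$ gives every subset mass at most $1/8$, the uniform law on the eight subsets equals $\frac14\nu_0+\frac34\nu_1$ for some law $\nu_1$.

Given $u$, put each $i\in[t]$ into a set $I$ independently with probability $1/4$. For $i\in I$ draw a uniform variable $v_i$ of $u_i$. For $i\notin I$ draw $S_i\sim\nu_1$. Write
$$z=\big(I,(v_i)_{i\in I},(S_i)_{i\notin I}\big).$$
For $T\subseteq I$, complete these sets to a tuple $S(z,T)$ by taking $S_i=\{v_i\}$ on $T$ and $S_i=\emptyset$ on $I\setminus T$. If $T$ is uniform, then $S(z,T)$ is uniform over all $S\preceq u$.

For $\pi\in\{\pm1\}^I$ define
$$\hat x_z(\pi)=\mathbb E_T\,x_{S(z,T)}\prod_{i\in T}\pi_i.$$
Let $W$ be the row space of $X$, and let $\lambda_z(\pi)$ be the leverage of $\pi$ in $\{\hat x_z:x\in W\}$. Then $\sum_\pi\lambda_z(\pi)\le m$. These numbers are determined by $z$, without knowledge of the clauses $u_i$ for $i\in I$.

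Fix $u$ and $\sigma\in\Sigma_u$, and put $\sigma|_z=(\sigma_i(v_i))_{i\in I}$. The number $\hat x_u(\sigma)$ is the average over $z$ of $\hat x_z(\sigma|_z)$ times a sign. By Parseval's identity, $\mathbb E_z\|\hat x_z\|^2=\|\hat x_u\|^2$. For $x\in W$, the Cauchy–Schwarz inequality therefore gives
$$|\hat x_u(\sigma)|\le\mathbb E_z\Big[\sqrt{\lambda_z(\sigma|_z)}\,\|\hat x_z\|\Big]\le\sqrt{\mathbb E_z\lambda_z(\sigma|_z)}\ \|\hat x_u\|.$$
If $\sigma^u\in\operatorname{Sat}(u)$ attains $\lambda_u(X)$, it follows that
$$\lambda_u(X)\le\mathbb E_z\,\lambda_z(\sigma^u|_z).\tag{4}$$

Now let $u$ be uniform, and condition on $I$ and on $(u_i,S_i)_{i\notin I}$. The pairs $(u_i,v_i)_{i\in I}$ are distributed as the questions of the $|I|$-fold repeated game. The first prover knows $u$ and answers $(\sigma^u_i)_{i\in I}$. The second knows $z$ and answers each $\pi$ with probability at least $\lambda_z(\pi)/m$.

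By Proposition 17(ii), the conditional expectation of $\lambda_z(\sigma^u|_z)/m$ is at most $\omega_0^{|I|}$. Since $\mathbb E\,\omega_0^{|I|}=((3+\omega_0)/4)^t$, inequality (4) proves the claim with $\omega=(3+\omega_0)/4$. □

### Proof of Lemma 6

Fix $u$, and let $p^\otimes$ be the density of $\eta$. We first show that its third directional derivatives satisfy
$$\|\partial_w^3p^\otimes\|_{L^1}\le C\|w\|^3\tag{5}$$
with an absolute constant. For $j=1,2,3$, the function $p^{(j)}/p$ has mean zero and finite variance under $p$. Expand over multi-indices $\kappa$:
$$\frac{\partial_w^3p^\otimes}{p^\otimes}=\sum_{|\kappa|=3}\frac{6\,w^\kappa}{\kappa!}\prod_\sigma\frac{p^{(\kappa_\sigma)}(\eta_\sigma)}{p(\eta_\sigma)}.$$
Terms with different supports are orthogonal, and at most two multi-indices share a support. The second moment is thus at most $C\sum_{|\kappa|=3}w^{2\kappa}\le C\|w\|^6$, which implies (5).

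Let $P$ be the orthogonal projection onto $\{\hat x_u:x\in W\}$, where $W$ is the row space of $X$. Given $u$, the vector $Xa$ is a function of $P(\zeta+\eta/R)$. For measurable $F$ with $|F|\le1$, put
$$G(z)=\mathbb E\,F\big(P(z+\eta/R)\big)=\int F(P\eta/R)\,p^\otimes(\eta-Rz)\,d\eta.$$
Since $G(z)=G(Pz)$, derivatives of $G$ along $e_\sigma$ equal derivatives along $Pe_\sigma$. By (5), the third such derivative is bounded by $CR^3P_{\sigma\sigma}^{3/2}$.

Change the law of $\zeta_\sigma$ from $D_0$ to $D_1$, one $\sigma\in\operatorname{Sat}(u)$ at a time. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb E\,G(\zeta)$ by
$$CR^3\sum_{\sigma\in\operatorname{Sat}(u)}P_{\sigma\sigma}^{3/2}\le CR^3m\sqrt{\lambda_u(X)}.$$
Average over $u$, which is independent of $y$, and apply Jensen's inequality and Lemma 5. □

### Parameters for Propositions 7 and 9

Put $\epsilon_0=10^{-4}$. Choose $t=O(\ln(2m))$ so large that

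- $8^t\ge m$,
- the bound of Lemma 6 for $R=1$ is at most $\epsilon_0$, and
- $m\omega^t\le c_0m^{-4}/2$.

For large $C_*$, admissibility gives $m\le r\le k^{1/10}$. Let $B=5$, and let $\Lambda$ be a power of two in $[\sqrt k,2\sqrt k]$. Then $8^t$ divides $\Lambda$, and $\sqrt k\le n\le k$.

Continuous random variables are sampled to polynomially many bits. This changes the rounded vector $\bar a$ with exponentially small probability, which we absorb in the failure probabilities.

### Proof of Proposition 7

Use the law of $(g_a,y)$ for $(a,y)\sim\mu_1$.

(i) By (2) and $r/\Lambda\le1/4$, the number $\langle\bar a,x^*\rangle$ lies within $1/2$ of $2y+4\mathbb Z$. Apply Lemma 3(i) to the 1-Lipschitz function
$$F^*(z)=\operatorname{clip}\big(\operatorname{dist}(z,4\mathbb Z)-\tfrac12\big).\tag{6}$$

(ii) For binary $y$, the loss is at least $y+(-1)^y\operatorname{clip}f(g)$. For small $c$ we have $A\le k^{1/10}$. After clipping, Lemma 3(ii) gives a column-bounded $X$ and an $A$-Lipschitz $F:\mathbb R^m\to[0,1]$ with
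$$|\operatorname{clip}f(g_a)-F(Xa)|\le\epsilon_0.$$
By Lemma 6, $|\mathbb E(-1)^yF(Xa)|\le\epsilon_0$. Hence $\ell_{\exp}(f)\ge1/2-2\epsilon_0$.

(iii) Given $u$ and $y$, the coordinates of $\zeta+\eta$ are independent and centered, with variance at most $5$. By Parseval's identity, $\mathbb E\|Xa\|^2\le5$ for column-bounded $X$. The cutoff $\vartheta(z)=\operatorname{clip}(301-\|z\|)$ therefore satisfies $\mathbb E[1-\vartheta(Xa)]\le\epsilon_0$.

Let $\mathcal F$ consist of the maps $a\mapsto G(Xa)$, where $X$ is column-bounded and $G:\mathbb R^m\to[0,1]$ is $(A+1)$-Lipschitz and supported in the ball of radius $301$. Round the values of $G$ on a net of this ball, and round each column of $X$. This gives an $\epsilon_0$-cover of $\mathcal F$, in the supremum norm on $[-5,5]^r$, whose size has logarithm at most
$$(CA)^m+rm\ln(CAr)\le\sqrt k.$$
The inequality uses $m\ln(2K)\le c\ln k$ with small $c$.

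By Hoeffding's inequality and a union bound, the following holds with probability at least $0.9$. The sample means of $y$, of every member of $\mathcal F$, and of its product with $(-1)^y$ are all within $3\epsilon_0$ of their expectations.

Take $F$ and $X$ as in (ii). Both $(F\vartheta)(Xa)$ and $\vartheta(Xa)$ belong to $\mathcal F$, and $|F-F\vartheta|\le1-\vartheta$. Applying Lemma 6 to $F\vartheta$, we obtain
$$\ell_{\rm emp}(f)\ge\frac1k\sum_i\Big[y_i+(-1)^{y_i}(F\vartheta)(Xa_i)-\big(1-\vartheta(Xa_i)\big)\Big]-\epsilon_0\ge\tfrac12-12\epsilon_0.\qquad\square$$

### Proof of Lemma 8

Put $Z=\sum_i\xi_iv_i$. If $\sum_i\|v_i\|^2\le1/4$, Markov's inequality gives $\Pr[\|Z\|^2\le1/2]\ge1/2$, which suffices. Otherwise, scale the vectors up so that $\sum_i\|v_i\|^2=1$. This only increases $\|Z\|$, and now $\|v_i\|^2\le4c_0m^{-4}$.

Let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of $\sum_iv_iv_i^\top$. They sum to one. For a standard Gaussian vector $g\in\mathbb R^m$ and $0\le b\le6m$, put $z_i=\sqrt b\,\langle g,v_i\rangle$. Then
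$$\Phi(b):=\mathbb E\,e^{-b\|Z\|^2/2}=\mathbb E_g\prod_i\cos z_i,$$
$$\Phi_0(b):=\prod_j(1+b\kappa_j)^{-1/2}=\mathbb E_g\prod_ie^{-z_i^2/2}.$$
Outside an event of probability $e^{-10m}$ we have $\|g\|^2\le Cm$, with an absolute constant $C$. There $\sum_iz_i^4\le144C^2c_0\le1/10$ for small $c_0$. For $|z|\le1$ we have $e^{-z^2/2-z^4}\le\cos z\le e^{-z^2/2}$. Since $\Phi_0(b)\ge e^{-b/2}\ge e^{-3m}$, it follows that
$$\tfrac12\Phi_0(b)\le\Phi(b)\le2\Phi_0(b).\tag{7}$$

Let $q(x)=x-\ln(1+x)$, and choose $\beta>0$ with $\sum_jq(\beta\kappa_j)=J$. By convexity, $q(\beta/m)\le J/m\le1$, so $\beta\le3m$. As $q(x)\ge x^2/8$ on $[0,3]$, we get $\beta\le3\sqrt{Jm}$.

Comparing derivatives shows that $2\ln(1+x)-\ln(1+2x)\le2q(x)$ for $x\ge0$. Hence $\Phi_0(2\beta)\le e^J\Phi_0(\beta)^2$. The Paley–Zygmund inequality and (7) give
$$\Pr\big[e^{-\beta\|Z\|^2/2}\ge\Phi(\beta)/2\big]\ge\frac{\Phi(\beta)^2}{4\Phi(2\beta)}\ge\frac{e^{-J}}{32}.$$
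On this event,
$$\beta\|Z\|^2\le\sum_j\ln(1+\beta\kappa_j)+2\ln4=\beta-J+2\ln4\le\beta-J/2.$$
Thus $\|Z\|^2\le1-\frac16\sqrt{J/m}$, and the claim follows by taking square roots. □

### Proof of Proposition 9

The sample consists of $(g_{\mathbf 0},0)$ and $k-1$ independent pairs $(g_{a_i},1)$. Here $a_i=a(u,\xi)$, where $u$ is uniform and $\xi$ has independent uniform signs on $\operatorname{Sat}(u)$ and zeros elsewhere. The entries of $a_i$ are multiples of $8^{-t}$, so $\bar a_i=a_i$.

(i) Use (2) and Lemma 3(i) with $F(z)=|z|$.

(ii) Fix a column-bounded $X$. Given $u$, we have $Xa=\sum_{\sigma\in\operatorname{Sat}(u)}\xi_\sigma v_\sigma$, where $v_\sigma$ lists the values $\hat x_u(\sigma)$ over the rows $x$ of $X$. Parseval's identity and the definition of leverage give
$$\sum_\sigma\|v_\sigma\|^2\le1,\qquad\|v_\sigma\|^2\le\lambda_u(X)\quad(\sigma\in\operatorname{Sat}(u)).$$
By Lemma 5 and Markov's inequality, $\lambda_u(X)\le c_0m^{-4}$ for at least half of all $u$. Lemma 8 with $J=\min\{m,\frac12\ln k\}$ yields
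$$\Pr\big[\|Xa\|\le1-\Delta_1/17\big]\ge\frac1{64\sqrt k}.$$

The column-bounded matrices have a net of size at most $(3k)^{rm}$ with accuracy $1/k$ in each column. For a fixed member of the net, all $k-1$ vectors avoid the event above with probability at most $e^{-\sqrt k/128}$. Since $rm\le k^{1/5}$, a union bound applies. With probability at least $0.9$, every column-bounded $X$ therefore has an index $i$ with
$$\|Xa_i\|\le1-\Delta_1/17+r/k.$$

Given $f\in\mathcal H^m_{L,K}$, apply this to the matrix from Lemma 3(ii):
$$1-2\operatorname{err}(f)\le|f(g_{a_i})-f(g_{\mathbf 0})|\le A\Big(1-\frac{\Delta_1}{17}+\frac rk+\frac{2\cdot5^Lr}{\Lambda}\Big).$$
Here $\ln A\le(2L+2)c\Delta_1+L/n$. The terms $r/k$, $r/\Lambda$ and $1/n$ are at most $k^{-2/5}$, whereas $\Delta_1\ge k^{-1/20}$. For small $c$ and large $k$, the right side is thus at most $e^{-\Delta_1/20}$. This gives $\operatorname{err}(f)\ge\Delta_1/50$. □

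### Proof of Theorem 10

Given a formula with $s$ clauses, choose $k=\lceil\exp((\ln s)^{2/\gamma})\rceil$. Then $(m(k),k)$ is admissible for large $s$. If $m\le(\ln k)^{O(1)}$, we can take $k=s^{O(\ln\ln s)}$ instead. If $m$ is bounded, we can take $k=s^{O(1)}$.

Let $c_1\le1$ be a valid constant in Proposition 7. We distinguish two cases.

- If $m\le\frac12c_1\ln k$, then $\Delta\le2\ln k/m$. Hence $m\ln(2K)\le c_1\ln k$ for $c\le c_1/4$, and Proposition 7(iii) applies.
- Otherwise $m\ge6$ and $\Delta\le2\Delta_1/c_1$, so Proposition 9 applies for small $c$.

In both cases a satisfiable formula gives a sample realizable in $\mathcal H^1_{L,1}$. Since $\min\{1,\Delta\}\le2\Delta_1$, a far formula gives, with probability at least $0.9$, a sample on which every $f\in\mathcal H^m_{L,K}$ has $\operatorname{err}(f)\ge\min\{1,\Delta\}/100$. In the first case every such $f$ also has $\ell_{\rm emp}(f)\ge0.49$.

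Running the supposed algorithm and evaluating its output on the sample thus distinguishes satisfiable from far formulas with bounded error, in time polynomial in $k$. By Proposition 17(i), this contradicts the respective assumption. □

### Proof of Corollaries 11 and 12

For Corollary 11, run Theorem 1 with accuracy $\varepsilon/2$ and divide the output by $K^Q$. By Lemma 14(iii), the result lies in $\mathcal H^m_{L,1}$. Its error is at most $\varepsilon/2+1-K^{-Q}\le\varepsilon/2+C\Delta$. This is at most $\varepsilon$ once $m$ is a sufficiently large multiple of $\varepsilon^{-2}\ln k$. Conversely, $m\le(200\varepsilon)^{-2}\ln k$ implies $\varepsilon\le\min\{1,\Delta\}/200$, so Theorem 10 applies with $\gamma/2$ in place of $\gamma$.

For Corollary 12, use Proposition 7 with $k=\lceil\exp((\ln s)^{2/\gamma})\rceil$ and width $\lfloor\exp((\ln k)^{1-\gamma})\rfloor$. Since $n\le k$, part (ii) covers every output of the learner. Give the learner as many examples as it requests, and estimate its test loss on fresh ones. By parts (i) and (ii), this distinguishes satisfiable from far formulas in quasi-polynomial time. □

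### Proof of Theorem 13

(i) Let $f$ be the output of Theorem 1. By Lemma 14(iii), $f_0=f/G$ lies in $\mathcal H^m_{L,1}$ for some $G=e^{C_1\Delta}$. Let $\tau_0$ be its readout. Append a layer with zero messages and
$$\alpha(h,\cdot)=Kh,\qquad\rho(\cdot,\cdot,v)=nK^2\,\tau_0\big(v/(nK)\big).$$
Its state is $nK^2f_0$. Each further layer with $\alpha(h,\cdot)=Kh$ and $\rho(\cdot,\cdot,v)=Kv$ multiplies the state by $nK^2$. A 1-Lipschitz linear readout then recovers $f$, provided that
$$b:=(L'-L)\ln(nK)\ge C_1\Delta.$$
We have $b\ge\ln2$, and the hypothesis gives $\ln k/m\le(L+1)b/C$. So this condition holds for large $C$.

(ii) *The distribution.* Given a formula, let $k=\lceil\exp((\ln s)^{2/\gamma})\rceil$ and $R=\lceil\ln^2k\rceil$. Choose $t=O(\ln R)$ so that the bound of Lemma 6 for $m=1$ is at most $1/10$. Set $B=5R$ and $\Lambda=500Rr^2$. Then $\ln n=O(\ln s\cdot\ln\ln k)\le(\ln k)^\gamma$ for large $s$.

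Draw independent pairs $(a^{(j)},y^{(j)})\sim\mu_R$ for $j\in[R]$, and independent vectors $\nu^{(j)}$ uniform on $\{-100r,\dots,100r\}^r$. Put
$$b=\sum_{j\in[R]}\big(\lfloor\Lambda a^{(j)}\rfloor+\nu^{(j)}\big),\qquad y=\sum_{j\in[R]}y^{(j)}\bmod2.$$
Then $b/\Lambda\in[-B,B]^r$, and our example is $(g_{b/\Lambda},y)$.

If the formula is satisfiable, (2) shows that $\langle b/\Lambda,x^*\rangle$ lies within $1/4+101Rr^2/\Lambda<1/2$ of $2y+4\mathbb Z$. By (6) and Lemma 3(i), the distribution is realizable in $\mathcal H^1_{L,1}$. From now on let the formula be far.

*Characters.* We claim that
$$\big|\mathbb E\,(-1)^ye^{2\pi\mathrm i\langle w,b\rangle}\big|\le e^{-R}\qquad\text{for all }w\in\mathbb R^r.\tag{8}$$
As $b$ is integral, we may assume $w\in[-\frac12,\frac12]^r$. The expectation factors over $j$, so it suffices to bound each factor by $1/e$.

If some $|w_S|\ge1/(100r)$, averaging over $\nu^{(j)}_S$ alone bounds the factor by
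$$\frac1{2(200r+1)|w_S|}\le\frac14.$$
Otherwise, replacing $\lfloor\Lambda a^{(j)}\rfloor$ by $\Lambda a^{(j)}$ changes the factor by at most $2\pi/100$. Lemma 6 then bounds it by $1/10+2\pi/100$. This proves (8).

*Rounding the network.* Fix $m,L'$ and the largest $K\ge1$ with $mL'\ln(nK)\le c\ln k$. Then $m,L'\le\ln k\le n$. Let $f\in\mathcal H^m_{L',K}$ and $Q'=4L'+1$. Pad all hidden dimensions to $m$, normalize as in Lemma 14(i), and clip the readout. Clipping does not increase the loss.

Obtain $\tilde f$ by rounding every output coordinate of every component toward zero to a multiple of
$$\theta=10^{-3}(4nK)^{-Q'}/m.$$
By Lemma 14(ii), $|\tilde f-f|\le10^{-3}$. Rounding toward zero preserves the norm bounds of Lemma 14(i).

All nodes of our graphs have the same state, so even the final mean lies on the grid. Each input block and each output of $\tilde f$ thus ranges over a fixed set of size at most
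$$N:=\big(3(3nK)^{Q'}/\theta\big)^m\le(nK)^{CmL'}\le k^{1/20},$$
provided that $c$ is small. This includes the edge features, which take at most $n$ values.

*Expected loss.* The *transcript* of $\tilde f$ lists its two message sums in each layer. It determines all node states and the output. There are at most $N^{2L'}\le e^{R/10}$ transcripts.

Fix a transcript, and with it the node states. By (3), the event that this transcript occurs is a system of affine equations in $b$. After division by $\theta$ it reads $Yb=z$, with $Y$ and $z$ integral. Its indicator equals
$$\int e^{2\pi\mathrm i\langle v,Yb-z\rangle}\,dv,$$
where the integral is over the unit cube. By (8), the correlation of this indicator with $(-1)^y$ is at most $e^{-R}$ in absolute value. Summing over transcripts gives
$$\big|\mathbb E(-1)^y\tilde f\big|\le e^{-9R/10},\qquad\text{so}\qquad\ell_{\exp}(\tilde f)\ge\tfrac12-e^{-9R/10}.$$

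*Empirical loss.* On our graphs, $\tilde f$ is determined by $Q'$ tables. Each has at most $N^3$ entries, and each entry has at most $N$ possible values. There are at most $\ln^2k$ pairs $(m,L')$, so at most $e^{\sqrt k}$ rounded networks arise from all of $\mathcal U$.

By Hoeffding's inequality and a union bound, with probability at least $0.9$ over a sample of size $k$, all of them have empirical loss at least $0.495$. Then every $f\in\mathcal U$ has $\ell_{\rm emp}(f)\ge0.49$. As in the proof of Theorem 10, an efficient learning algorithm that achieves loss $0.48$ would contradict (H). □
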